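\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Exact Incentive Compatibility of Fee Splitting\\ in the Bitcoin-NG Blockchain Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bitcoin-NG splits each transaction fee between two successive leaders. Its incentives have been tested only against particular families of attacks. We treat all strategies on key blocks and micro blocks, assuming no network delay, no side payments, i.i.d.\ fees, and micro blocks that can hold all pending transactions. We show that, whenever fees are paid, Bitcoin-NG admits a profitable deviation for every minority pool, every split and every mint reward. Our main result is that any positive mint allows a repair. For every $p$ below the selfish-mining threshold for fixed rewards, we give a schedule for sharing fees with later leaders that makes honest mining an exact Nash equilibrium among pools of size at most $p$. With an inertial fork choice, this covers every $p<1/2$. Under the original fork choice, the schedule is optimal among rules that share fees in fixed proportions, up to factors depending on $p$. When the fees per key block $\phi$ greatly exceed the mint $R$, the largest possible share for the two leaders is $\Theta(R/\phi)$, and the shortest possible median payout delay is $\Theta(\log(\phi/R))$. With $R=0$ no such rule works, although a nonlinear reserve does.
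\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{itcoin} \cite{nakamoto} keeps a public ledger without a central operator, and it relies on rewards to make miners follow its protocol. Bitcoin-NG \cite{ng} raises throughput by separating two tasks. A key block, which carries proof of work, elects a leader. The leader then records transactions in signed micro blocks until the next key block appears. Each key block earns a mint reward $R$, and each fee is divided between the leader who records it and the next leader.

Whether this division makes honest mining a best response has been examined several times. The designers \cite{ng} and Yin et al.\ \cite{yin} each tested two deviations on micro blocks. Niu et al.\ \cite{niu} optimized numerically over a family of joint deviations and found revenues close to those in Bitcoin. Wang et al.\ \cite{wang} studied advanced mining, in which a pool builds on an early micro block. They argued that fees, mint and mining durations must be analyzed together. They recommended a small mint, while warning that a zero mint is unstable. This leaves two questions. Does any division of fees withstand \emph{every} deviation? If so, how much mint does it need?

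For fixed rewards, much is known about profitable deviations \cite{es,ssz} and exact equilibria \cite{kkkt,mpt}. Fees are harder because a pool can wait for an unusually cheap or valuable block \cite{carlsten,bnw}. Spreading fees over later blocks is an established proposal \cite{meisser,roughgarden,frsc}, and its effect on forking has been studied by simulation \cite{frsc}. FruitChains \cite{fruit} shares fees over a window and achieves an approximate equilibrium with a different architecture. We know of no earlier proof that a division of fees makes Bitcoin-NG an exact equilibrium.

We answer both questions in a model with no network delay, no side payments, i.i.d.\ fees and unrestricted micro-block capacity. Let $\phi$ be the mean fee inflow per key block. Let $p^*$ be the threshold above which deviating can pay when there are no fees. A \emph{splitting rule} divides each fee in fixed proportions among past and future leaders, at finite mean distance. Our contributions are as follows.

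\begin{itemize}
\item First, for every $p<p^*$, $R>0$ and $\phi$, we construct a splitting rule under which no pool of size at most $p$ gains from any deviation (Theorem~\ref{main}). Delaying fees is strictly unprofitable under this rule. For the fork choice of Bitcoin-NG, $p^*>0.19$. For an inertial fork choice of the kind introduced in \cite{mpt}, $p^*$ can be brought arbitrarily close to $1/2$.

\item Second, we determine what the repair must cost under the original fork choice when $\phi>0$ (Theorem~\ref{neg} and Corollary~\ref{law}). Every splitting rule that pays finitely many later leaders fails, including that of Bitcoin-NG. Every splitting rule fails when $R=0$. For fixed $p<p^*$ and large $\phi/R$, our rule has the optimal order both of the two leaders' share and of the payout delay.

\item Third, we prove the general fact behind the construction: below $p^*$, block values may change by a small factor at every block, even adversarially, without making any deviation profitable (Lemma~\ref{smooth}). It also gives a nonlinear rule that needs no mint, but pays nothing directly for recording transactions (Theorem~\ref{reserve}).
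\end{itemize}

Sections II and III describe the mining model and the rewards. Section IV proves the equilibrium results, Section V gives the attacks and lower bounds, and Section VI concludes.

\section{Blockchain Preliminary}

\subsection{Proof of Work and Mining}

A strategic pool has a fraction $p\in(0,1/2)$ of the hash rate, called its size. The remaining fraction $q=1-p$ is honest. Write $\rho=p/q$. The word ``block'' alone means a key block.

Blocks and transactions arrive as independent Poisson processes, so only the order of events matters. Each event is independently a block with probability $\beta\in(0,1)$, and a transaction otherwise. Let $b_n$ be the $n$th block found. Put $\xi_n=1$ if the pool finds it, which has probability $p$, and $\xi_n=0$ otherwise. We also write $x_b$ for this indicator at a block $b$.

Fees are nonnegative and i.i.d.\ with finite mean $\bar f$. The fees arriving between $b_m$ and $b_{m+1}$ total $F_m$, with mean $\phi=\bar f(1-\beta)/\beta$.

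The pool acts between events, using the whole history and private randomness. It may mine on any block, keep any number of private branches, and publish its blocks at any time, ancestors first.

\emph{Round $n$} is the instant when the next event is known to be $b_{n+1}$, but its finder has not been drawn. The pool has already acted at that instant. We write $\F_n$ for the history up to round $n$.

\subsection{Honest Mining Strategy}

Blocks form a tree rooted at the genesis $b_0$, with heights $h(b)$. Honest miners keep a list of \emph{heads}, which are public blocks of a common height $H$. They mine on a uniformly chosen head and publish at once. A published child of a head becomes the only head. Other published blocks are handled by one of two fork choices.

\begin{itemize}
\item \emph{Uniform}, as in Bitcoin-NG. A block higher than $H$ becomes the only head. A block of height $H$ joins the list.
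\item \emph{Inertia $I\ge1$}, a variant of the rule in \cite{mpt}. A block of height at least $H+I$ becomes the only head. There are no ties.
\end{itemize}

In all other cases the list is unchanged. Thus $H$ never decreases, and honest blocks have distinct heights. We use the standard catch-up estimate \cite{nakamoto} in the following form.

\begin{lemma}\label{catch}
Fix a round with head height $H$, and call the existing blocks old. For $j\ge1$, the probability that some later head has its last old ancestor at height at most $H-j$ is at most $\rho^j$.
\end{lemma}

\begin{proof}
Until this happens, only the pool extends such chains, while each honest block raises the head height. So the pool must at some time have found $j$ more new blocks than the honest miners. This has probability $\rho^j$.
\end{proof}

We also use \emph{grafting}. Suppose that one head is higher than every other block. Replace each existing block by the block of the same height on the head's chain. The fork choice looks only at heights and at whether a parent is a head. Hence any later play can be reproduced exactly on this single path, whatever owners we assign to it.

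\section{Bitcoin-NG Blockchain Protocol}

\subsection{Key Blocks and Micro Blocks}

On a given chain, \emph{epoch $h$} consists of the micro blocks between the blocks at heights $h$ and $h+1$. It can contain any transaction that arrived before the second block was found and is not already on the chain. Let $\Gamma_h$ be its total fee.

If both blocks are honest, the epoch contains all these transactions. Otherwise we let the pool choose any subset. This covers advanced mining, hiding micro blocks and omitting transactions. It gives the pool more power than the protocol does, but the attacks in Section V do not use the extra power.

As in \cite{ng}, miners hash continuously and can change their target freely. We do not impose the idle period of \cite{wang}. Advanced mining therefore moves fees between epochs but gives no head start.

\subsection{Incentives}

A \emph{splitting rule} is a sequence $(w_k)_{k\in\mathbb Z}$ with $w_k\ge0$, $\sum_kw_k=1$ and $\sum_k|k|w_k<\infty$. It pays the block at height $h$
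\begin{equation}
R+\sum_e w_{h-e}\Gamma_e .
\end{equation}
Bitcoin-NG has $w_0=\alpha$ and $w_1=1-\alpha$. The value $\alpha=0.4$ is proposed in \cite{ng}, and $\alpha=3/11$ in \cite{yin}.

Let $C_n$ be the chain of a uniformly chosen head in round $n$, with all pending transactions booked to its last epoch. Let $T_n$ be the total payment to its blocks, and $A_n$ the pool's part. We ignore payments to the genesis, and accordingly set $x_{b_0}=\xi_0=p$. The pool's \emph{excess} is
\begin{equation}
X_n=A_n-pT_n .
\end{equation}

The pool maximizes its relative revenue $\limsup_n\E A_n/\E T_n$. Honest mining gives $p$. A reward rule is \emph{incentive compatible at $p$} if no strategy gives more. For each fork choice, $p^*$ is the infimum of the sizes at which the game with $R=1$ and $\phi=0$ is not incentive compatible. If there is no such size, $p^*=1/2$.

When bounding $X_n$ from above, we continue the game after round $n$ with the pool mining honestly and publishing none of its remaining blocks. The later chain then extends $C_n$.

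\begin{lemma}\label{imit}
Let $p<p'$ and $\mu=(p'-p)/q$. If payments do not depend on the identities of miners, a pool of size $p'$ can imitate any strategy of a pool of size $p$, with excess $\E X_n'=(1-\mu)\E X_n$.
\end{lemma}

\begin{proof}
For each block independently, the larger pool follows the strategy with probability $p/p'$. Otherwise it is \emph{disguised}: it acts as an honest miner and reports its block to the strategy as honest. The reported game has the law of the game of size $p$. Given that game, each reportedly honest block belongs to the larger pool with probability $\mu$. So $x_b'-p'$ has conditional mean $(1-\mu)(x_b-p)$.
\end{proof}

\section{Game-Theoretical Analysis of Fee Splitting}

Suppose that a transaction lies in epoch $e$ of $C_n$. Let $e_0$ be the height of the last block of $C_n$ found before it arrived. We call $d=e-e_0\ge0$ its \emph{recording delay}.

\begin{theorem}\label{main}
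Fix either fork choice and $0<p<p^*$. There are $\varepsilon,c>0$, depending only on these choices, with the following property. Suppose that $R>0$, that $w_k=0$ for $k<0$, and that
\begin{gather}
pw_1\le w_0\le e^{\varepsilon}pw_1,\qquad \phi w_1\le cR,\label{c1}\\
e^{-\varepsilon}\le w_{k+1}/w_k\le e^{\varepsilon}\quad(k\ge1).\label{c2}
\end{gather}
Then every strategy of a pool of size at most $p$ satisfies
\begin{equation}\label{goal}
\E X_n\le-(w_0-pw_1)\,\E\sum f d\le0
\end{equation}
for all $n$. The sum is over the transactions of $C_n$, with fee $f$ and recording delay $d$.
\end{theorem}

We first show that, with fixed rewards, starting a fork has a cost bounded away from zero. We then show that this cost survives slow changes in block values. Finally, we use the cost in mint coins to cover all that a fork can gain in fees.

\subsection{One Attacker with Fixed Rewards}

In this subsection $R=1$ and $\phi=0$. Call a block off $C_n$ an \emph{orphan}, and define
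\begin{equation}\label{Z}
Z_n=\sum_{i\le n:\ b_i\notin C_n}(p-\xi_i)=X_n-\sum_{i=1}^n(\xi_i-p).
\end{equation}
Then $\E Z_n=\E X_n$.

For the uniform fork choice, selfish mining shows that $p^*\le1/4$ \cite{es}, and \cite{ssz} reports the numerical threshold $0.2321$. The next proposition gives lower bounds in our strategy space. Its last assertion is the analogue of Theorem~1 of \cite{mpt}, whose charging argument we adapt.

\begin{proposition}\label{thr}
For the uniform fork choice, $p^*\ge(3-\sqrt5)/4>0.19$. With inertia $I$, we have $p^*\ge1/4$, and $p^*\to1/2$ as $I\to\infty$.
\end{proposition}

\begin{proof}
Call a pool block $b_s$ \emph{late} if it is not the oldest head in round $s$. Let $L$ count late blocks, $O$ late orphans, and $O_H$ honest orphans. Then $Z_n\le pO_H-qO$. The block of $C_n$ at the height of an honest orphan is late, because that honest block was the first head of its height. Hence $O_H\le L-O$.

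Call a late block \emph{low} if its height is at most $H+1$ in its own round. Put $\gamma=1/2$ for the uniform choice and $\gamma=1$ with inertia. With probability at least $\gamma q^2$, the next two blocks are honest and neither extends it. By Lemma~\ref{catch}, it is therefore orphaned with probability at least $\gamma q^2(1-\rho)=\gamma q(q-p)$.

Define the lead as the largest height minus $H$. Every stretch of positive lead starts with a low block, and all late blocks that are not low are found in such stretches. A pool block raises the lead by at most one, and an honest block lowers a positive lead by at least one. So a stretch contains at most $p/(q-p)$ further pool blocks in expectation. It follows that
\[
\E O\ge\gamma(q-p)^2\E L,\qquad
\E Z_n\le\bigl(p-\gamma(q-p)^2\bigr)\E L .
\]
This gives both numerical bounds.

With inertia, let $b$ be the block of $C_n$ at the height of an honest orphan. Charge the orphan to the first block $b_s$ of the maximal run of late blocks on $C_n$ containing $b$. The parent of $b_s$ is not late, so the head is at least as high as that parent when $b_s$ is found.

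The block $b$ is never a head. Its first descendant to become a head therefore does so with a lead of at least $I$. All blocks from $b_s$ to that descendant belong to the pool. Hence the charge to $b_s$ is at most $\tau_I$, the length of the longest sequence $b_s,b_{s+1},\dots$ in which pool blocks outnumber honest blocks by at least $I$. We set $\tau_I=0$ if there is none.

Given $\xi_s=1$, the variable $\tau_I$ is independent of $\F_s$. It has finite mean and decreases to zero as $I$ grows. Thus
\[
\E Z_n\le\bigl(p\,\E\tau_I-q(q-p)^2\bigr)\E L\le0
\]
for large $I$. Lemma~\ref{imit} covers all smaller pools.
\end{proof}

The definition of $p^*$ says only that deviations do not gain. The next lemma turns this into a uniform loss.

\begin{lemma}\label{gap}
For $p<p^*$ there is $\eta>0$ with the following property. Suppose that in some round the tree consists of a public path of honest blocks and one pool block $b$. Suppose that $b$ is either an unpublished child of the top of the path, or a child of a lower block. Then $\E Z_\tau\le-\eta$ for every continuation and every stopping round $\tau$ of finite mean.
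\end{lemma}

\begin{proof}
Fix $p'\in(p,p^*)$, and use primes for a pool of size $p'$. We first claim that
\begin{equation}\label{weak}
\E Z'_\tau\le0
\end{equation}
from any public path, whatever its owners.

Suppose not. By dominated convergence, some bounded $\tau$ has $\E Z'_\tau>0$. The pool can mine honestly until fresh blocks reproduce the owners of the path, run the strategy, abandon its unpublished blocks, and mine honestly for one round to resolve ties. Repeating this gives i.i.d.\ cycles of finite mean length. Then $\E X'_n=\E Z'_n$ grows linearly, contrary to $p'<p^*$.

Inequality \eqref{weak} also holds from the position in the lemma. Indeed, the pool can try once to create $b$, and stop with $Z'=0$ if it fails.

Choose $l\ge2$ with $(p'/q')^{l-1}\le(q'-p')/4$. Appending honest rounds does not change $\E Z_\tau$, so assume that at least $l$ more blocks are found before stopping. Let the larger pool imitate the continuation as in Lemma~\ref{imit}. An orphan from the initial path contributes $p'\ge(1-\mu)p$, so
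\[
\E Z'_\tau\ge(1-\mu)\E Z_\tau .
\]

Let $\mathcal D$ be the event that the larger pool is disguised for the next $l$ blocks. It depends only on private randomness and has probability $(1-p/p')^l$. Conditioned on its complement, the pool still follows a valid strategy, so \eqref{weak} applies.

On $\mathcal D$, the tree after these $l$ blocks is a path with one extra block $o$, at least $l-1$ below the head. We have $o=b$ with probability at least $1/2$. Hence $p'-x'_o$ has mean at most $-(q'-p')/2$.

Now graft $o$ onto its sibling. The final value $Z'_\tau$ is the sum of $p'-x'_o$, the value in the grafted game, and a correction. The correction is at most one, and it vanishes unless $o$ is on the final chain. By \eqref{weak} and Lemma~\ref{catch},
\[
\E[Z'_\tau\mid\mathcal D]\le-\frac{q'-p'}2+\Bigl(\frac{p'}{q'}\Bigr)^{l-1}\le-\frac{q'-p'}4 .
\]
The lemma follows with $\eta=(1-p/p')^l(q'-p')/4$.
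\end{proof}

\subsection{One Attacker with Slowly Varying Rewards}

A general strategy need never abandon a fork, so the game need not return to a single path. We identify rounds in which all forks are far enough behind to be nearly harmless.

Call a block \emph{prompt} if it is mined on a head and published before the next block is found. Otherwise call it \emph{irregular}. The genesis and all honest blocks are prompt. Prompt blocks have strictly increasing heights, and in each round none is higher than the heads.

Let $\kappa=(q-p)/2$. Define $Q_0=-\infty$ and
\begin{equation}\label{Q}
Q_n=\begin{cases}
Q_{n-1}-1+\kappa,& b_n\text{ prompt},\\
\max(Q_{n-1},0)+1+\kappa,& b_n\text{ irregular}.
\end{cases}
\end{equation}
Equivalently, $Q_n$ is the maximum of $N_{\rm irr}-N_{\rm pr}+\kappa(n-k)$ over the sequences $b_{k+1},\dots,b_n$ that contain an irregular block. Here $N_{\rm irr}$ and $N_{\rm pr}$ count the two kinds of block in the sequence.

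Fix an integer $K\ge2$, to be chosen below. Round $n$ is \emph{calm} if $Q_n\le-K$. The next proof uses the counting of common-prefix arguments \cite{backbone}.

\begin{lemma}\label{calm}
In a calm round $n$ there is one head $t_n$, and it is higher than every other block. If a block off its chain has height $H-j$, then $j\ge K$, and its branch leaves that chain at most $j/\kappa$ below $t_n$.
\end{lemma}

\begin{proof}
Let $t$ be a head and $a$ a block off its chain. Let $b_k$ be their last prompt common ancestor. Every height in $(h(b_k),h(a)]$ carries an irregular descendant of $b_k$. On the common part this follows from the choice of $b_k$. Where the two chains differ, at most one of their blocks is prompt. Above $H$, no block is prompt.

For $b_{k+1},\dots,b_n$ we thus have $N_{\rm irr}\ge h(a)-h(b_k)\ge1$. We also have $N_{\rm pr}\le H-h(b_k)\le n-k$. Therefore
\[
H-h(a)\ge N_{\rm pr}-N_{\rm irr}\ge K+\kappa\bigl(H-h(b_k)\bigr),
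\]
which gives all the assertions.
\end{proof}

An \emph{episode} starts in round $s$ if round $s-1$ is calm and $b_s$ is irregular. It ends in the next calm round.

To bound its length, run \eqref{Q} from the value $1+\kappa$ in round $s$, treating every later pool block as irregular. Let $\ell_s$ be the number of steps needed to reach $(-\infty,-K]$. By monotonicity, an episode starting at $s$ ends by round $s+\ell_s$.

The variable $\ell_s$ depends only on $\xi_{s+1},\xi_{s+2},\dots$, and we write $\ell$ for a variable with its law. Above zero, this recursion is a random walk with drift $-\kappa$. From any value at most zero, $2K$ consecutive honest blocks end it. So $\ell$ is dominated by a geometric sum of variables with exponential tails, and it has a finite exponential moment.

Call positive block values $v(b)$ \emph{$\varepsilon$-smooth} if the genesis has a fixed value, all children of a block $a$ have a common value $v^+(a)$ that is known once $a$ is found, and
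\[
e^{-\varepsilon}\le v^+(a)/v(a)\le e^{\varepsilon}.
\]
Within these limits the pool may choose the values. For a function $\Phi$ on blocks, $\Phi(C_n)$ denotes its value at the top of $C_n$.

\begin{lemma}\label{smooth}
Let $p<p^*$. There are $K$ and $\varepsilon>0$, with $pe^\varepsilon\le1/2$ and $\E[(\ell+1)^2e^{\varepsilon\ell}]<\infty$, for which the following holds. Let $m\le n$ and let $v$ be $\varepsilon$-smooth. Let $\Phi(b_0)=0$, and let the increments $y(b)=\Phi(b)-\Phi(\mathrm{parent}(b))$ satisfy
\[
y(b_i)=v(b_i)(\xi_i-p)\quad(i>m).
\]
For $1\le i\le m$, let $y(b_i)$ be $\F_m$-measurable and lie in $[-pe^\varepsilon v(b_i),v(b_i)]$. If $\sigma$ is the first calm round at or after $m$, then
\begin{equation}\label{sm}
\E[\Phi(C_n)\mid\F_m]\le
\E\Bigl[\Phi(t_\sigma)-\frac\eta2\sum_s v^+(t_{s-1})\Bigm|\F_m\Bigr],
\end{equation}
where $s$ ranges over the starts of episodes in $(\sigma,n]$.
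\end{lemma}

\begin{proof}
Take $\eta$ from Lemma~\ref{gap}. Choose $K$ so that
\begin{equation}\label{chK}
\sum_{j\ge K}(2j/\kappa)\rho^{j/2-1}\le\eta/4 .
\end{equation}
Put $\theta(\ell)=e^{3\varepsilon(\ell+1)/\kappa}$. Then choose $\varepsilon$ small enough for the two conditions in the statement and for
\begin{equation}\label{che}
e^{2\varepsilon/\kappa}\le\rho^{-1/2},\qquad
\E[2(\ell+1)(\theta(\ell)-1)]\le\eta/4 .
\end{equation}

Consider an episode from round $s>m$ to round $\tau$. Write $t=t_{s-1}$ and $G=v^+(t)$. We claim that
\begin{equation}\label{ep}
\E[\Phi(t_\tau)-\Phi(t)\mid\F_s]\le G(q-\eta/2).
\end{equation}

Let $a$ be the last ancestor of $t_\tau$ found before $b_s$. Let $\mathcal N$ be the set of blocks after $a$ on that chain, and put $J=h(t)-h(a)$. Then $0\le J\le|\mathcal N|\le\ell_s+1$. Lemma~\ref{catch} gives $\Pr(J\ge j\mid\F_s)\le\rho^{j-1}$, where the loss of one allows for $b_s$. Define
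\[
\Delta=pJ+\sum_{b\in\mathcal N}(x_b-p).
\]
Graft the tree of round $s-1$ onto a path of honest blocks. Round $s$ then becomes a position of Lemma~\ref{gap}. In the grafted game,
\[
\Delta=Z_\tau+\sum_{i=s}^{\tau}(\xi_i-p).
\]
Since $\xi_s=1$, Wald's identity gives $\E[\Delta\mid\F_s]\le q-\eta$.

We now restore the actual values. Let the chains of $a$ and $t$ separate at depth $z$ below $t$. If $a$ is on the chain of $t$, then $z=J$. Otherwise Lemma~\ref{calm} gives $J\ge K$ and $z\le J/\kappa$. In both cases the values on $\mathcal N$ are within a factor $e^{\varepsilon(2z+|\mathcal N|)}\le\theta(\ell_s)$ of $G$.

In the first case, the lower bound on increments gives $\Phi(a)-\Phi(t)\le pJG\theta(\ell_s)$. In the second, the two branches contain at most $2z$ blocks, so $\Phi(a)-\Phi(t)\le2zGe^{2\varepsilon z}$. Altogether,
\begin{multline*}
\frac{\Phi(t_\tau)-\Phi(t)}G\le\Delta+2(\ell_s+1)(\theta(\ell_s)-1)\\
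+\mathbf 1_{\{J\ge K\}}\frac{2J}\kappa e^{2\varepsilon J/\kappa}.
\end{multline*}
By \eqref{chK} and \eqref{che}, each of the last two terms has conditional mean at most $\eta/4$. This proves \eqref{ep}.

If instead $b_s$ is prompt after a calm round, then round $s$ is calm and $\Phi(t_s)-\Phi(t)=G(\xi_s-p)$. So, given $\F_s$, the change up to the next calm round has mean at most $G(\xi_s-p)$, less $G\eta/2$ if an episode starts. The term $G(\xi_s-p)$ has mean zero given $\F_{s-1}$.

Sum these inequalities from $\sigma$ to the first calm round $n'\ge n$. There are at most $n$ of them. Play after round $n$ is honest, so $\Phi(t_{n'})$ and $\Phi(C_n)$ have the same conditional mean. Optional stopping applies because the absolute increments sum to at most a constant times $n'e^{\varepsilon n'}$, and $n'\le n+\max_{s\le n}\ell_s$. This proves \eqref{sm}.
\end{proof}

\subsection{$N$-Player Mining Game with Fees}

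The payments of a splitting rule are not smooth, since a large fee can arrive at any time. The pool also influences the epoch in which that fee is recorded. We therefore apply Lemma~\ref{smooth} to each transaction separately.

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{imit}, it suffices to treat a pool of size exactly $p$. Take $K$ and $\varepsilon$ from Lemma~\ref{smooth}, and let $\nu$ be the expected number of episodes starting by round $n$. With $v=1$ and $m=0$, that lemma shows that the mint contributes at most $-\eta R\nu/2$ to $\E X_n$.

\emph{Step 1: the position of one transaction.}
Fix a transaction arriving between $b_m$ and $b_{m+1}$, where $m\le n$. Write $x_h$ for the indicator at height $h$ on $C_n$. Per unit of fee, the transaction contributes
\[
U=\sum_{h\ge e}w_{h-e}(x_h-p)
\]
to $X_n$, where the sum ends at the top of $C_n$.

Define block values as follows. If the chain up to a block $a$ records the transaction in an epoch $e'<h(a)$, put $v^+(a)=w_{h(a)+1-e'}$. Otherwise put $v^+(a)=w_1$. Set $v(b_0)=w_1$. By \eqref{c2}, these values are $\varepsilon$-smooth.

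Put $\Phi(b_i)=w_0(\xi_i-p)$ for $i\le m$, and extend $\Phi$ to later blocks with increments $v(b)(x_b-p)$. The earlier increments have absolute value at most $w_0\le pe^\varepsilon w_1$. Hence Lemma~\ref{smooth} applies.

The expressions $\Phi(C_n)$ and $U$ have the same terms above height $e$. Their difference is
\begin{align*}
\Phi(C_n)-U&=w_0(x_{e_0}-x_e)+w_1\sum_{h=e_0+1}^{e}(x_h-p)\\
&=\sum_{h=e_0}^{e-1}\bigl[w_0x_h+(w_1-w_0)x_{h+1}-pw_1\bigr].
\end{align*}
Each epoch in the last sum omits an available transaction, so $x_h=1$ or $x_{h+1}=1$. Also $w_1-w_0\ge w_0$. Therefore
\begin{equation}\label{pos}
U\le\Phi(C_n)-(w_0-pw_1)d .
\end{equation}

\emph{Step 2: the state in which it arrives.}
By \eqref{sm}, we may replace $\Phi(C_n)$ by $\Phi(t_\sigma)$ when bounding its mean. We compare it with the baseline $w_0(\xi_m-p)$. Since $F_m$ is independent of $\xi_m$, the fee-weighted sum of all baselines has mean zero.

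Put $\psi(j)=(j+1)e^{\varepsilon j}$. The chain of $t_\sigma$ has at most $\sigma-m$ blocks found after $b_m$, so
\begin{equation}\label{crude}
\Phi(t_\sigma)-w_0(\xi_m-p)\le w_1\psi(\sigma-m).
\end{equation}
There are three cases.

(i) Either $m=0$, or round $m-1$ is calm and $b_m$ was mined on the head and published before the transaction arrived. Then $\sigma=m$ and $t_\sigma=b_m$. The left side of \eqref{crude} is zero.

(ii) Round $m-1$ is calm, but $b_m$ is still unpublished or was not mined on the head. Then $\sigma-m\le\ell_m$, and $\ell_m$ is independent of $\F_m$. In such a state, the next event brings mean fee $(1-\beta)\bar f$. With probability $\beta$ it is a block, which makes $m$ the start of an episode. The expected total fee in this case is therefore $\phi\nu$. Its contribution is at most $w_1\phi\nu\,\E\psi(\ell)$.

(iii) Round $m-1$ is not calm. Then $s<m\le\sigma\le s+\ell_s$ for the start $s$ of the current episode. This episode contributes at most $w_1\psi(\ell_s)\sum_{i=s+1}^{s+\ell_s}F_i$. The fees $F_i$ with $i>s$ are independent of $\F_s$ and $\ell_s$. So this case contributes at most $w_1\phi\nu\,\E[\ell\psi(\ell)]$.

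\emph{Step 3: summation.}
Combining the mint, \eqref{pos} and the three cases gives
\begin{multline*}
\E X_n\le\nu\Bigl(w_1\phi\,\E[(\ell+1)^2e^{\varepsilon\ell}]-\frac{\eta R}2\Bigr)\\
-(w_0-pw_1)\E\sum fd .
\end{multline*}
This proves \eqref{goal} with $c=\eta/\bigl(2\E[(\ell+1)^2e^{\varepsilon\ell}]\bigr)$.
\end{proof}

The conditions can be met for every $R>0$. Let
\[
D=1+\bigl\lceil\varepsilon^{-1}\ln\max\{1,\phi/(cR)\}\bigr\rceil,
\]
and use the schedule
\begin{equation}\label{tent}
w_k=a\,e^{-\varepsilon|k-D|}\quad(k\ge1),\qquad w_0=e^\varepsilon pw_1,
\end{equation}
where $a$ makes the weights sum to one. We have $a\le1$, so $\phi w_1\le cR$. When one of $N$ pools deviates, the others play the role of the honest miners. Theorem~\ref{main} and Proposition~\ref{thr} thus give the following.

\begin{corollary}\label{nash}
Let $R>0$ and $p<p^*$. Under \eqref{tent}, honest mining is an exact Nash equilibrium for any number of pools of size at most $p$. For every $p<1/2$, this holds with sufficiently large inertia.
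\end{corollary}

The same schedule works at every lower fee level, including zero. No splitting rule with that property can cover all sizes up to a bound larger than $p^*$, by the definition of $p^*$.

\subsection{Mining Game without Mint}

Smoothness can also be enforced directly. Put all fees into a reserve with initial balance $S_0>0$. Let $\lambda=1-e^{-\varepsilon}$ and $v_0=\lambda S_0$. Along each chain, pay the block at height $h+1$ the amount $v_{h+1}$, where
\begin{equation}\label{res}
\begin{aligned}
v_{h+1}&=\min\{e^\varepsilon v_h,\ \lambda S_h\},\\
S_{h+1}&=S_h-v_{h+1}+\Gamma_h .
\end{aligned}
\end{equation}
Limiting the growth of a reserve's payout was suggested, without analysis, in \cite{frsc}.

\begin{theorem}\label{reserve}
Let $p<p^*$, and take $\varepsilon$ from Lemma~\ref{smooth}. With no mint, \eqref{res} is incentive compatible at every size up to $p$. This holds for any fee sequence independent of the finders of blocks, even if the pool knows it in advance. If the average fee per epoch converges to a finite positive limit, then $S_h=o(h)$, so almost all fees are paid out.
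\end{theorem}

\begin{proof}
We have $v_1=v_0$. For $h\ge1$, the bound $v_h\le\lambda S_{h-1}$ gives $\lambda S_h\ge(1-\lambda)v_h=e^{-\varepsilon}v_h$. So the values are $\varepsilon$-smooth. The proof of Lemma~\ref{smooth} does not use the law of the fees. With $m=0$ it gives $\E X_n\le0$, and Lemma~\ref{imit} covers smaller pools.

For the last claim, fix $\delta\in(0,1/2)$. For large $h$, one of the last $\delta h$ epochs has a fee of at least half the limiting average. Since $S_{h+1}\ge e^{-\varepsilon}S_h+\Gamma_h$ and $\delta$ is arbitrary, $S_h\ge e^{-o(h)}$. Hence $v_h\ge\lambda\min_{j<h}S_j\ge e^{-o(h)}$.

Also $v_h=O(h)$. So $v$ cannot grow by the factor $e^\varepsilon$ throughout $[(1-2\delta)h,(1-\delta)h]$, and $v_{j+1}=\lambda S_j$ for some $j$ in that interval. Later payments fall by at most the factor $e^{-\varepsilon}$ per block. Therefore
\[
S_h\le e^{-\varepsilon(h-j)}S_j+\sum_{i=j}^{h-1}\Gamma_i=O(\delta h)+o(h).
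\]
Let $\delta\to0$.
\end{proof}

This rule has no counterpart of the strict penalty for delay in \eqref{goal}. We next show that a splitting rule cannot do without the mint.

\section{Attacks and Lower Bounds}

Let $W_k=\sum_{j\le k}w_j$. This is the part of a fee paid no later than $k$ blocks after the leader who records it.

\begin{theorem}\label{neg}
Use the uniform fork choice, with $\phi>0$, $R\ge0$ and $0<p<1/2$. If a splitting rule is incentive compatible at $p$, then:
\begin{enumerate}
\item[(a)] $w_k>0$ for infinitely many $k>0$;
\item[(b)] $p^k\phi W_k\le(1-2p)R$ for every $k\ge2$.
\end{enumerate}
In particular, Bitcoin-NG is not incentive compatible for any $\alpha$ or $R$, and no splitting rule is incentive compatible when $R=0$.
\end{theorem}

The attacks adapt two ideas of \cite{carlsten}: forking valuable blocks and withholding cheap ones. They wait for rare events, so their gain in relative revenue is positive but can be very small.

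We first account for payments that existing blocks will receive from future fees. Consider a chain of height $H$ with excess $X$, whose last epoch is still open. Put $x_h=p$ for $h\le0$, $\Gamma_h=0$ for $h<0$, and $B_l=W_{-l}$. Define
\begin{align*}
Y&=X+\phi\sum_{l\ge0}B_l(x_{H-l}-p),\\
g&=\sum_{l\ge0}w_{-l}(x_{H-l}-p),\\
u&=R+\sum_{k\ge1}w_k\Gamma_{H+1-k}.
\end{align*}
The difference $Y-X$ is bounded, because $\sum|k|w_k<\infty$. Recording a fee $f$ adds $fg$ to $Y$. Appending a block with indicator $x$ adds
\begin{equation}\label{inc}
(u+\phi B_0)(x-p)-\phi g .
\end{equation}
Since $(1-\beta)\bar f=\beta\phi$, the process $Y$ is a martingale under honest play from any chain. Moreover, $\E T_n\le(n+1)(R+\phi)$. So a strategy is profitable if it makes $\E Y$ grow linearly.

\subsection{Forking a Valuable Epoch}

\begin{proof}[Proof of Theorem~\ref{neg}(a)]
Suppose that $w_k=0$ for $k>M$. Enlarge $M\ge1$ so that $\sum_{|k|\le M}w_k\ge1/2$. The pool mines honestly until it sees $2M+1$ consecutive honest blocks with two properties. All transactions between the first and last lie in the epoch of the middle block, and their fees total at least a constant $V$. This pattern has positive probability for every $V$.

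The pool then starts a private branch from the point where the first of these blocks was mined. It continues for as long as every event is one of its own blocks. It records the transactions at the same height as before.

With probability $(\beta p)^{2M+2}$, it finds $2M+2$ blocks and publishes them. This changes the owners of $2M+1$ blocks and appends one pool block. The quantity $Y$ is nondecreasing in each $x_h$, and \eqref{inc} is nonnegative for $x=1$. So $Y$ rises by at least $V/2$.

Otherwise the pool abandons its branch. The public chain has then changed by one transaction or by one honest block with $u=R$. The expected change in $Y$ over the attempt is therefore at least
\[
(\beta p)^{2M+2}V/2-(R+\phi+\bar f).
\]
This is positive for large $V$. Attempts have bounded length and recur at a positive rate, so $\E Y$ grows linearly.
\end{proof}

\subsection{Withholding after a Burst}

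After a quick run of its own blocks, one more block is worth little more than its mint to the pool. Removing the next honest block is still worth a share of the fees.

\begin{proof}[Proof of Theorem~\ref{neg}(b)]
Fix $\delta>0$. Choose $M\ge2$ with
\[
\phi B_{M-1}\le\delta,\qquad \phi\sum_{k\ge M}w_k\le\delta/2 .
\]
Suppose that the last $M-1$ blocks of a chain belong to the pool. Then $qB_0-B_{M-1}\le g\le qB_0$. By \eqref{inc}, a pool block adds $qu$ to $Y$, and an honest block adds $-pu-\phi B_0$, each up to an error in $[0,\delta]$.

\emph{The attack.}
Suppose that no attack is under way and that the last $M$ events were pool blocks. Let $b$ be the last of them. If $b$ has $u\le R+\delta$, the pool withholds it and mines privately on it until the next honest block. Meanwhile it records arriving transactions on both its public and its private branch. It is the leader of both.

Let $j$ be the number of further pool blocks, so that $\Pr(j\ge i)=p^i$. If $j\ge1$, the pool publishes its branch and orphans the honest block. If $j=0$, it abandons $b$. We compare the outcome with the chain that honest play would have built from the same events.

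If $j\ge1$, the two chains differ only in the final honest block. Given $j$, each of the $j+1$ preceding epochs has mean fee $\phi$. The mean gain is therefore at least
\[
pR+p\phi\sum_{i=1}^{j+1}w_i+\phi B_0-\delta\ \ge\ pR+p\phi W_{j+1}-\delta .
\]

If $j=0$, omitting $b$ loses at most $q(R+\delta)+\delta$. The transactions that follow lose at most $\delta$ in expectation. Omitting $b$ raises the value $u$ of the honest block by at most $\delta$, so that block loses at most $p\delta+\delta$. The mean loss is at most $qR+4\delta$.

For every $k\ge2$, an attack thus has conditional mean gain at least
\begin{equation}\label{gain}
p^k\phi W_k+(p^2-q^2)R-4\delta .
\end{equation}
Since $q^2-p^2=1-2p$, this is positive for small $\delta$ if (b) fails.

\emph{Its frequency.}
If a burst begins at height $h$, its last block has $u=R+a_h$, where
\[
a_h=\sum_{k\ge M}w_k\Gamma_{h+M-1-k}.
\]
This number is known before the finder of the first block is drawn. The sum of $a_h$ along the chain is at most $\sum_{k\ge M}w_k$ times the total fee. So, among the first $n$ blocks, at most $n/2$ in expectation lie outside attacks and have $a_h>\delta$.

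Let $\nu_n$ be the expected number of attacks started by round $n$. An attack uses $1+1/q\le3$ blocks on average. Whenever no attack is under way and $a_h\le\delta$, one starts within $M$ blocks with probability at least $p^M\beta^{M-1}$. Hence
\[
M\nu_{n+M}\ge p^M\beta^{M-1}(n/2-3\nu_n),
\]
and $\nu_n$ grows linearly.

Finally, an attack that is unfinished in round $n$ affects $\E Y$ by $o(n)$. Its length is bounded by a run of pool blocks plus one, and that run has a geometric tail and is independent of the fees. Each epoch spans at most two intervals between blocks, so $u\le R+2\max_iF_i$. Moreover, $\E\max_{i\le n}F_i=o(n)$. Thus $\E Y$ grows linearly whenever \eqref{gain} is positive.
\end{proof}

\subsection{Mint, Leader Share and Payout Delay}

Define the \emph{median payout delay} as the least $k\ge0$ with $W_k\ge1/2$.

\begin{corollary}\label{law}
Use the uniform fork choice, fix $0<p<p^*$, and let $\phi/R\to\infty$ with $R>0$. Among the splitting rules that are incentive compatible at $p$, the supremum of $w_0+w_1$ is $\Theta(R/\phi)$, and the least median payout delay is $\Theta(\log(\phi/R))$. The schedule \eqref{tent} attains both orders.
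\end{corollary}

\begin{proof}
Theorem~\ref{neg}(b) gives $w_0+w_1\le W_2\le R/(p^2\phi)$. For large $\phi/R$, it also shows that $W_k\ge1/2$ requires
\[
k\ge\frac{\ln(\phi/(2R))}{\ln(1/p)} .
\]
In \eqref{tent}, the factor $a$ is bounded below in terms of $\varepsilon$, and $w_1\ge ae^{-\varepsilon}cR/\phi$ once $\phi\ge cR$. The median of that schedule is at most $D+O(1/\varepsilon)$.
\end{proof}

\section{Conclusion}

In the model studied here, no choice of split or mint makes the two-leader rule of Bitcoin-NG exactly incentive compatible once fees are paid. A slowly varying schedule over later leaders does so for any positive mint, at every pool size below the fixed-reward threshold. This makes the advice of \cite{wang} on small mints quantitative for the continuously mined protocol. As the mint shrinks, the two leaders' share must fall in proportion to it, while the payout delay need grow only logarithmically.

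The constants $\varepsilon$ and $c$ from our proof are conservative, and we do not propose them as deployment parameters. The results concern Nash equilibrium and do not cover network delay or congested micro blocks. They also exclude direct payments from users to leaders, which are a known weakness of paying fees forward \cite{roughgarden}.

\begin{thebibliography}{99}

\bibitem{nakamoto} S. Nakamoto, ``Bitcoin: A peer-to-peer electronic cash system,'' 2008.

\bibitem{ng} I. Eyal, A. E. Gencer, E. G. Sirer, and R. van Renesse, ``Bitcoin-NG: A scalable blockchain protocol,'' in \emph{Proc. USENIX NSDI}, 2016.

\bibitem{yin} J. Yin, C. Wang, Z. Zhang, and J. Liu, ``Revisiting the incentive mechanism of Bitcoin-NG,'' in \emph{Proc. ACISP}, 2018.

\bibitem{niu} J. Niu, Z. Wang, F. Gai, and C. Feng, ``Incentive analysis of Bitcoin-NG, revisited,'' arXiv:2001.05082, 2020.

\bibitem{wang} T. Wang, X. Bai, H. Wang, S. C. Liew, and S. Zhang, ``Game-theoretical analysis of mining strategy for Bitcoin-NG blockchain protocol,'' arXiv:1911.00900, 2019.

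\bibitem{es} I. Eyal and E. G. Sirer, ``Majority is not enough: Bitcoin mining is vulnerable,'' \emph{Commun. ACM}, vol. 61, no. 7, 2018.

\bibitem{ssz} A. Sapirshtein, Y. Sompolinsky, and A. Zohar, ``Optimal selfish mining strategies in Bitcoin,'' arXiv:1507.06183, 2015.

\bibitem{kkkt} A. Kiayias, E. Koutsoupias, M. Kyropoulou, and Y. Tselekounis, ``Blockchain mining games,'' in \emph{Proc. ACM EC}, 2016.

\bibitem{mpt} M. Mueller-Frank, M. Pan, and O. Tamuz, ``Decentralized equilibrium for Bitcoin mining,'' arXiv:2604.06092, 2026.

\bibitem{carlsten} M. Carlsten, H. Kalodner, S. M. Weinberg, and A. Narayanan, ``On the instability of Bitcoin without the block reward,'' in \emph{Proc. ACM CCS}, 2016.

\bibitem{bnw} M. Bahrani, M. Neuder, and S. M. Weinberg, ``Selfish mining under general stochastic rewards,'' arXiv:2502.20360, 2025.

\bibitem{meisser} L. Meisser, ``Fee smoothing,'' bitcoin-dev mailing list, Jan. 26, 2016.

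\bibitem{roughgarden} T. Roughgarden, ``Transaction fee mechanism design,'' arXiv:2106.01340, 2021.

\bibitem{frsc} R. Budinsk\'y, I. Homoliak, and I. Stan\v{c}\'ikov\'a, ``Fee-redistribution smart contracts for transaction-fee-based regime of blockchains with the longest chain rule,'' arXiv:2302.04910, 2023.

\bibitem{fruit} R. Pass and E. Shi, ``FruitChains: A fair blockchain,'' in \emph{Proc. ACM PODC}, 2017.

\bibitem{backbone} J. Garay, A. Kiayias, and N. Leonardos, ``The Bitcoin backbone protocol: Analysis and applications,'' in \emph{Proc. EUROCRYPT}, 2015.

\end{thebibliography}

\end{document}
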